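# Change Points from Pruning: An Analysis of Bottom-Up Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that greedy bottom-up segmentation is consistent for the number and locations of the jumps of a piecewise constant signal in Gaussian noise. The algorithm needs no modification or post-processing, and the signal strength required is within a logarithmic factor of the minimax condition. We then determine its localisation rate: a small jump of size $\Delta$ is located with error of exact order $\Delta^{-2}\log(1/\Delta)$. The proofs view the algorithm as magnitude pruning of a linear model.

## 1 Introduction

Bottom-up segmentation [7, 10] is a standard method for finding changes in the mean of a sequence. Every observation starts in its own segment. The two neighbouring segments whose merger least increases the residual sum of squares are joined, and this is repeated until every available merger is too expensive. The procedure is shown in Algorithm 1. It is also Ward's clustering method under a contiguity constraint [6].

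Whether this procedure is consistent has, to our knowledge, remained open. The survey [10] records that it has no convergence theory. The difficulty is that the first decisions are based on one or two observations and cannot be undone. The cut at a small jump is typically deleted long before the jump becomes visible. Why should any cut near it survive?

We answer this question using an idea from the analysis of iterative magnitude pruning (IMP) by Elesedy, Kanade and Teh [4]. While a sparse signal lies in the span of the surviving features, each refitted weight is a true weight plus noise. If the noise is controlled in every sub-model, a large weight always has a smaller competitor and is not pruned.

Algorithm 1 is IMP with step-function features and standardised weights. For small jumps the argument of [4] does not apply to the signal, so we apply it to the noise. Rare bumps in the noise act as sparse signals whose edges resist pruning. These edges stop a segment from growing far across a true jump.

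> **Algorithm 1: Bottom-Up Segmentation**
>
> **Input:** data $y\in\mathbb R^n$, threshold $\zeta>0$.
> **Output:** a set of cuts $B$.
>
> 1. Set $B=\{1,\dots,n-1\}$.
> 2. While $B\neq\emptyset$:
>    - For each $x\in B$, with adjacent segments $I$ and $J$, set $\mathrm{cost}(x)=\sqrt{\frac{|I||J|}{|I|+|J|}}\,|\bar y_I-\bar y_J|$.
>    - If every cost exceeds $\zeta$, stop. Otherwise remove from $B$ a cut of least cost.
> 3. Return $B$.

### 1.1 Related Work

The closest result is due to Fryzlewicz [5], who proves consistency for a *tail-greedy* variant followed by post-processing. That variant merges a fixed proportion of the segments in each pass, which forces the merge tree to have logarithmic depth. Acharya et al. [1] also merge in rounds and bound the mean squared error. Algorithm 1 has no such constraint, and its tree can have depth $n-1$. Shin, Wu and Hao [8] apply the one-at-a-time procedure to copy number data.

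Algorithm 1 is a case of backward elimination in regression, for which Couvreur and Bresler [3] and Ament and Gomes [2] prove exact recovery under small noise. The condition in [2] compares the smallest coefficient with the norm of the whole noise vector, which here has order $\sqrt n$.

The statistical limits of the problem are known. For jumps of size $\Delta$ at spacing $D$, uniformly consistent estimation requires $\Delta^2D\gtrsim\log n$ [12]. The optimal error in locating a single jump has order $\Delta^{-2}$ [11].

### 1.2 Setup and Notation

We observe $y_i=f_i+\xi_i$ for $i=1,\dots,n$, where the $\xi_i$ are independent standard Gaussians. The signal has $K\ge1$ change points $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=n$ and is constant on each $(\tau_{j-1},\tau_j]$. All intervals of indices consist of integers. Write
$$\Delta_j=|f_{\tau_j+1}-f_{\tau_j}|,\qquad D_j=\min(\tau_j-\tau_{j-1},\,\tau_{j+1}-\tau_j),\qquad \rho(\Delta)=\frac{\log(2+1/\Delta)}{\Delta^2}.$$
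The *segments* are the intervals $(x,x']$ between consecutive points of $B\cup\{0,n\}$. The *ends* of $(x,x']$ are $x$ and $x'$.

For a vector $g$, let $\bar g_I$ be its mean on $I$ and let $z_I(g)=\sqrt{|I|}\,\bar g_I$. We abbreviate $z_I(\xi)$ to $z_I$. For adjacent intervals, in either order, put
$$T_{I,J}(g)=w\,|\bar g_I-\bar g_J|,\qquad w=\sqrt{|I||J|/(|I|+|J|)}.$$
This is the absolute inner product of $g$ with a unit vector supported on $I\cup J$. With $k=\min(|I|,|J|)$ we have $\sqrt{k/2}\le w\le\sqrt k$, and
$$T_{I,J}(g)\le\sqrt{z_I(g)^2+z_J(g)^2},\qquad T_{I,J}(g)\le|z_I(g)|+\sqrt{\tfrac{|I|}{|I|+|J|}}\,|z_J(g)|.\tag{1}$$
If $y$ is regressed on a constant and the features $\mathbb 1\{i>x\}$, $x\in B$, then $\mathrm{cost}(x)$ is the magnitude of the weight of $x$ divided by its standard deviation.

Let $\lambda_0=\sqrt{6\log(n/\delta)}$. There are at most $n^3/6$ pairs of adjacent intervals, so with probability at least $1-\delta$,
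$$T_{I,J}(\xi)\le\lambda_0\quad\text{for all adjacent } I,J.\tag{2}$$
We also need a local bound. Call $g$ *$\lambda$-regular at $x$* if $|z_J(g)|\le\lambda(s)$ for every integer $s\ge1$ and every interval $J\subset(x-s,x+s]$ in its domain. At most $4s$ intervals first appear at radius $s$. Hence, if every $z_J(g)$ is centred Gaussian with variance at most one,
$$\mathbb P(g\text{ is not }\lambda\text{-regular at }x)\le\sum_{s\ge1}8s\,e^{-\lambda(s)^2/2}.\tag{3}$$

## 2 Warm Up: Large Jumps and Creeping Segments

Two examples show what the uniform bound (2) can and cannot give.

**Example 1 (Large jumps).** Suppose that (2) holds, $\zeta=\lambda_0$ and $\min_j\Delta_j>2\sqrt2\,\lambda_0$. While $B$ contains every change point, the cut $\tau_j$ costs at least $\Delta_j/\sqrt2-\lambda_0>\lambda_0$, and every other cut costs at most $\lambda_0$. So Algorithm 1 returns exactly the change points. This is the argument of [4], with (2) in place of their eigenvalue bound.

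**Example 2 (A jump that is never found).** Let $n\ge14$ be even. Take $y_i=-1/4$ for $i\le n/2$ and $y_i=(-1)^i$ for $i>n/2$. This is a jump of size $1/4$ plus a deterministic perturbation whose contrasts $T_{I,J}$ are all at most $\sqrt2$.

The left half first merges at zero cost. The resulting segment can absorb its right neighbour at cost below $5/4+2/n<\sqrt2$, while all other cuts cost $\sqrt2$. It therefore absorbs the right half one point at a time. For $\zeta\ge\sqrt2$ the output is empty, however large $n$ is.

So consistency cannot follow from (2) alone. We must show that random noise prevents the motion in Example 2.

## 3 Change-Point Recovery with Bottom-Up Segmentation

We first give that motion a name.

**Definition 3 (Creep).** A *$(\Delta,E)$-creep from $\tau$* is a sequence of consecutive steps of Algorithm 1 in which the segment $G$ containing observation $\tau$ behaves as follows.

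- Before each step, $|G|\ge E$ and $-2\Delta\le\bar y_G\le-\Delta/6$.
- The right end of $G$ starts at or before $\tau+2E$ and first exceeds $\tau+4E$ in the last step.
- Each move of that end has length at most $E$.

Lemma 8 in the appendix shows that the probability of a creep through pure noise is exponentially small in $E/\rho(\Delta)$. This yields our main result.

**Theorem 4 (Consistency).** There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1/2)$ and put
$$r_j=C_0\,\rho(\Delta_j)\log(K/\delta),\qquad \psi=\max_j\Delta_j^2r_j .$$
Suppose that
$$\zeta\ge\sqrt{6\log(n/\delta)}+\sqrt{2\psi}\qquad\text{and}\qquad\min_j\Delta_j^2D_j\ge10^6\zeta^2 .$$
Then, with probability at least $1-2\delta$:

(i) Algorithm 1 returns exactly $K$ cuts $\hat\tau_1<\dots<\hat\tau_K$.

(ii) $|\hat\tau_j-\tau_j|\le r_j$ for every $j$.

*Proof.* The assumptions give $r_j\le10^{-6}D_j$. Call $B$ *faithful* if it contains a cut within distance $r_j$ of $\tau_j$ for every $j$. The initial set is faithful. We show that every step preserves this property, and then count the cuts.

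**The good event.** Fix $j$ and drop it from the notation. After shifting the data and possibly changing their sign, $f$ equals $-\Delta$ just left of $\tau$ and $0$ just right of it. Reflecting about $\tau$ and replacing $y$ by $-y-\Delta$ preserves this normalisation, so every statement below has a mirror image.

Let $\varepsilon=10^{-4}$, $E_0=r/80$ and $E_1=20E_0$. We require that:

- $\xi$ is $\lambda$-regular at $\tau$, with $\lambda(s)=\varepsilon\Delta\sqrt{\max(s,E_0)}$;
- there is no $(\Delta,E_0)$-creep or $(\Delta,E_1)$-creep from $\tau$ in either direction.

By (3), the first requirement fails with probability at most
$$e^{-\varepsilon^2\Delta^2E_0/4}\sum_{s\ge1}8s\,e^{-\varepsilon^2\Delta^2s/4}\le128(\varepsilon\Delta)^{-4}e^{-\varepsilon^2\Delta^2E_0/4}.$$
By Lemma 8, the second fails with probability at most $4e^{-c_1E_0/\rho(\Delta)}$. For $C_0$ large, the sum is at most $\delta/K$. We work on the event, of probability at least $1-2\delta$, that (2) holds and both requirements hold for every $j$.

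**The other jumps have little effect.** Let $f^\circ_i=-\Delta\mathbb 1\{i\le\tau\}$. Suppose $B$ is faithful and $S=(s,t]$ is a segment with $s\le\tau+D/2$ and $t\ge\tau-D/2$. We claim that
$$|\bar f_S-\bar f^\circ_S|\le\varepsilon\Delta.\tag{4}$$
Suppose $S$ extends past $\tau_{j+1}$, and let $d=\tau_{j+1}-\tau$. Then $|S|\ge d/2$, and faithfulness limits the overshoot to $r_{j+1}$. Since $\Delta\Delta_{j+1}d\ge10^6\zeta^2$, the overshoot changes the mean by at most
$$\frac{2\Delta_{j+1}r_{j+1}}{d}\le\frac{\zeta^2}{\Delta_{j+1}d}\le10^{-6}\Delta .$$
The same bound holds on the left, which proves (4).

**The size of a move.** Write $G=(\tau-a,\tau+b]$ for the segment containing observation $\tau$, and call $a$ and $b$ its arms. Let $E\in\{E_0,E_1\}$. Suppose that $B$ is faithful, $a\ge E$ and $b\le4E$. Then $\bar f^\circ_G\in[-\Delta,-\Delta/5]$, and regularity gives $|\bar\xi_G|\le\varepsilon\Delta$. By (4),
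$$-2\Delta\le\bar y_G\le-\Delta/6.\tag{5}$$
Suppose the next step joins $G$ to its right neighbour $P$, of length $\ell$. We claim that
$$\ell>E\quad\Longrightarrow\quad \ell>800E\ \text{ and }\ a\le40E.\tag{6}$$

Let $\ell>E$ and $k=\min(|G|,\ell)$. Since $P\subset(\tau,\tau+5\ell]$, regularity and (4) give $|\bar y_P|\le(\sqrt5+1)\varepsilon\Delta$. So $\bar y_P-\bar y_G\ge\Delta/7$, and the step costs at least $\Delta\sqrt k/10$. It also costs at most $\zeta$, so $k\le10^{-4}D$.

If $\ell\le800|G|$, then $\ell\le800k$ and $b+\ell\le5\ell\le D/2$. The right end of $P$ is then a cut, and (4) applies to both of its segments. By (1) and regularity, that cut costs at most
$$(2\sqrt5+2)\,\varepsilon\Delta\sqrt\ell<\Delta\sqrt k/10 .$$
This contradicts the choice of a cheapest cut.

Hence $\ell>800|G|\ge800E$ and $k=|G|\le10^{-4}D$. Now the left end of $G$ is a cut, and the same estimates bound its cost by $\Delta\sqrt{|G|}\,(b/|G|+4\varepsilon)$. This must be at least $\Delta\sqrt{|G|}/10$. So $b/|G|\ge1/11$ and $a\le10b\le40E$, which proves (6).

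**Faithfulness is preserved.** Suppose not, and consider the run up to the first unfaithful set. At the end of this run, both arms at some change point exceed $r=4E_1$.

Initially $b=0$, and each step lengthens at most one arm. Consider the first step after which both arms are at least $E_0$. By symmetry we may assume that it moves the right arm, so just before it $a\ge E_0$ and $b<E_0$.

The right arm must go on to exceed $4E_0$. If all its moves until then had length at most $E_0$, then by (5) they would form a $(\Delta,E_0)$-creep. So one of them is longer. By (6), immediately after that move
$$a\le40E_0=2E_1,\qquad b>800E_0=40E_1 .$$
The left arm must still exceed $4E_1$. Since $b>40E_1$, the mirror image of (6) shows that all its moves until then have length at most $E_1$. By the mirror image of (5), they form a $(\Delta,E_1)$-creep to the left. This is a contradiction.

**Counting the cuts.** The output is faithful, so for each $j$ it contains a cut $\hat\tau_j$ within $r_j$ of $\tau_j$. These cuts are distinct and increasing. Let $\hat f$ be $f$ with its $j$th jump moved to $\hat\tau_j$ for every $j$. Each such displacement has squared norm at most $\psi$.

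Suppose the output contains a further cut, with segments $I$ and $J$. Then $\hat f$ is constant on $I\cup J$, and at most two displacements meet $I\cup J$. The cost of this cut is at most
$$T_{I,J}(\xi)+T_{I,J}(f-\hat f)\le\lambda_0+\sqrt{2\psi}\le\zeta,$$
so the algorithm would not have stopped. This proves (i) and (ii). ∎

Take $\delta=1/n$. If the jumps are bounded below, then $\psi=O(\log n)$, and the theorem applies under the minimax condition $\min_j\Delta_j^2D_j\gtrsim\log n$. The same is true for arbitrarily small jumps when $K$ and $\delta$ are fixed. In all cases, with $\delta=1/n$, the condition $\min_j\Delta_j^2D_j\gtrsim\log^2n$ suffices. The order of pruning does not depend on $\zeta$, so the guarantee also covers stopping when $K$ cuts remain.

For one jump, the error bound exceeds the optimal rate by a factor $\log(1/\Delta)$. The algorithm does lose this factor.

**Theorem 5 (The localisation rate is exact).** For each $\alpha\in(0,1)$ there are $c,\Delta_*>0$ such that the following holds. Suppose $K=1$, $\Delta_1\le\Delta_*$, $D_1\ge\rho(\Delta_1)$ and $\zeta^2\ge3\log n$. Then, with probability at least $1-\alpha$, the output has no cut within distance $c\,\rho(\Delta_1)$ of $\tau_1$.

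*Proof.* Write $\tau=\tau_1$ and $\Delta=\Delta_1$. Take $\kappa$ from Lemma 6 with failure probability $\alpha/2$, and then take $\pi_0$ from Lemma 7. Choose $N$ with $2(1-\pi_0)^N\le\alpha/4$, and set
$$m=4+8N,\qquad c=\frac1{100m},\qquad h=\lfloor c\,\rho(\Delta)\rfloor .$$
For small $\Delta$ we have $\Delta^2\le\log h/(100mh)$, $\Delta\le h^{-1/3}/2$ and $u_h\le\zeta$, where $u_h$ is defined in Appendix A.

The window $(\tau-mh,\tau+mh]$ consists of a central $h$-block and $N$ further blocks on each side. With probability at least $1-\alpha$, all of the following hold:

- the conclusion of Lemma 6, centred at $\tau$;
- some block on each side has a barrier in the sense of Lemma 7;
- every interval $S$ that meets the window and has $|S|>h$ satisfies $|\bar\xi_S|\le h^{-1/3}/2$.

Here the last property fails with probability at most $\sum_{\ell>h}2(2mh+\ell)e^{-\ell h^{-2/3}/8}=o(1)$. It makes Lemma 7 applicable to both barriers at every step, after subtracting the local value of $f$.

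Suppose all four barrier ends are present and some cut lies within distance $h$ of $\tau$. Then the segment containing observation $\tau$ has such a cut as an end. The barriers confine both segments at that cut to the window. By Lemma 6 with $g=f$, the cut costs at most $u_h$. So the algorithm takes another step, of cost at most $u_h$, and by Lemma 7 this step removes no barrier end. By induction, every cut within distance $h$ of $\tau$ is removed. ∎

## 4 Discussion

Greedy bottom-up segmentation is consistent without any device to balance its merge tree, because the noise supplies barriers to runaway merging. The same barriers limit its accuracy: they can outlast every cut close to a small jump.

We have not optimised the constants, and the proof uses Gaussian noise. When the jumps are both numerous and small, our condition contains the product $\log K\cdot\log(1/\min_j\Delta_j)$. We have not determined whether this product is necessary.

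## Appendix A: Quiet Blocks and Barriers

An *$h$-block* is a translate of $(-4h,4h]$, and its *centre* is the image of $0$. For a constant $\kappa\ge0$, put
$$u_h=\sqrt{2\log h+\log\log h+\kappa}.$$
We use the following consequence of the limit theorem of Siegmund and Venkatraman [9]. As $N\to\infty$,
$$\max_{J\subset(0,N]}z_J^2-2\log N-\log\log N\quad\text{is bounded in probability,}\tag{7}$$
where the maximum is over intervals. The next two lemmas work at the same level $u_h$. The first supplies cuts that cost at most $u_h$, and the second supplies cuts that cannot be removed at that cost.

**Lemma 6.** For each $\alpha\in(0,1)$ there is $\kappa\ge0$ such that, for each fixed integer $m\ge4$ and all large $h$, the following holds with probability at least $1-\alpha$. We have
$$T_{I,J}(\xi+g)\le u_h$$
whenever $I,J\subset(-mh,mh]$ are adjacent, $0\in I$, their common end lies in $[-h,h]$, and $(\max g-\min g)^2\le\log h/(100mh)$.

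*Proof.* Write $u=u_h$. By (7), we can choose $\kappa$ so that, with probability at least $1-\alpha/2$, every $J\subset(-4h,4h]$ has $|z_J|\le u-1/u$. With probability $1-o(1)$, the intervals in $(-mh,mh]$ also satisfy:

(a) $z_I^2\le0.05\log h$ if $0\in I$;

(b) $z_J^2\le1.65\log h$ if $J\subset(-3h^{0.8},3h^{0.8}]$;

(c) $z_J^2\le1.65\log h$ if $|J|\ge h^{0.7}$.

Part (a) follows from the law of the iterated logarithm, applied on each side of $0$. Part (b) follows from (7). For (c), round the ends of $J$ inwards to multiples of $\lceil h^{0.6}\rceil$. There are $O(h^{0.8})$ rounded intervals, so a union bound gives $z^2\le1.62\log h$ for all of them. By (7), the two discarded pieces contribute $O(h^{-0.05}\sqrt{\log h})$ to $|z_J|$.

If $|J|<h^{0.7}$ and $|I|>h^{0.8}$, then $J\subset(-4h,4h]$. By (1),
$$T_{I,J}(\xi+g)\le|z_J|+h^{-0.05}|z_I|+h^{0.35}(\max g-\min g)\le u-1/u+o(1/u).$$
Otherwise (b) or (c) applies to $J$, and
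$$T_{I,J}(\xi+g)\le(\sqrt{1.7}+0.1)\sqrt{\log h}<u.\qquad∎$$

**Lemma 7.** Fix $\kappa\ge0$. There is $\pi_0>0$ such that, for all large $h$, with probability at least $\pi_0$ the noise on an $h$-block determines an interval $I$ in its interior, called a *barrier*, with the following property.

Suppose $y=\xi$ on the block, with arbitrary data elsewhere. Suppose that before some step both ends of $I$ are cuts, and every segment $S$ with $|S|>h$ that meets the block has $|\bar y_S|\le h^{-1/3}$. If that step costs at most $u_h$, it removes neither end of $I$.

*Proof.* Centre the block at $0$ and write $u=u_h$. Let $\lambda(s)=4\sqrt{\log(es)}$, and note that $\lambda(s)/\sqrt s$ decreases from $4$ for $s\ge1$.

The candidates are the intervals $I=(x,x+\ell]$ with $0\le x<h$ and $u^2/1800\le\ell\le u^2/900$. Call a candidate a barrier if

- $z_I\ge u+1/u$, and
- the vector $\tilde\xi=\xi-\bar\xi_I\mathbb 1_I$, restricted to the block, is $\lambda$-regular at both ends of $I$.

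On the block, $\xi$ is then a signal with two jumps of height $\bar\xi_I\ge30$, plus regular noise $\tilde\xi$.

**A barrier exists with probability bounded below.** Let $\mu$ be the sum of $\mathbb P(z_I\ge u+1/u)$ over the candidates. Gaussian tail estimates give
$$\mu\asymp hu^2\cdot u^{-1}e^{-u^2/2}\asymp1,$$
with constants depending only on $\kappa$. The vector $\tilde\xi$ is an orthogonal projection of $\xi$ and is independent of $z_I$. By (3), it is regular at both ends with probability at least $1/2$. So the number $X$ of barriers has $\mathbb EX\ge\mu/2$.

Distinct barriers $I,I'$ cannot overlap. If they did, then after exchanging names some component $J$ of $I\setminus I'$ would share one end with each. Regularity for $I$ gives $\bar\xi_J\ge26$, whereas regularity for $I'$ gives $\bar\xi_J\le4$.

Disjoint candidates have independent sums, so $\mathbb EX^2\le\mu+\mu^2$. Therefore
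$$\mathbb P(X\ge1)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\mu}{4(1+\mu)}\ge\pi_0 .$$

**A barrier resists pruning.** Suppose the step removes an end of $I$. Let $Q\subset I$ and $P$ be the segments inside and outside that end, of lengths $q$ and $p$.

Regularity gives $\bar y_Q\ge26$. If $p\le h$, then $|\bar y_P|\le\lambda(p)/\sqrt p\le4$. If $p>h$, then $|\bar y_P|\le h^{-1/3}$. In either case the step costs at least $15\sqrt{\min(p,q)}$.

There are two possible competitors.

- If $q<\ell$, both segments at the other end of $Q$ lie in $I$. By (1) and the monotonicity of $\lambda(s)/\sqrt s$, that cut costs at most $2\lambda(q)\le8\sqrt q$.
- If $p\le h$, consider the other end of $P$. The segment beyond it either has length at most $h$ and lies in the block, or has absolute mean at most $h^{-1/3}$. So that cut costs at most $2\lambda(p)+h^{-1/3}\sqrt p\le9\sqrt p$.

The second competitor excludes $p\le q$, and the first then excludes $q<\ell$. Hence $Q=I$ and $p>\ell$, and the step costs at least $15\sqrt\ell\ge u/3$.

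If $p\le u^6$, the second competitor costs $o(u)$, which is impossible for large $h$. So $p>u^6$, and the step costs at least
$$z_I\sqrt{\frac{p}{p+\ell}}-\sqrt\ell\,|\bar y_P|\ \ge\ \Big(u+\frac1u\Big)(1-u^{-4})-u\Big(\frac{\lambda(u^6)}{u^3}+h^{-1/3}\Big).$$
For large $h$ this exceeds $u$. ∎

## Appendix B: Creeps Are Unlikely

**Lemma 8.** There are absolute constants $c_1,C_1>0$ with the following property. Let $\Delta>0$ and $E\ge C_1\rho(\Delta)$, and suppose $y=\xi$ on $W=(\tau,\tau+5E]$. Outside an event of probability at most $e^{-c_1E/\rho(\Delta)}$, determined by the noise on $W$, no $(\Delta,E)$-creep from $\tau$ occurs, whatever the data outside $W$.

*Proof.* Consider a creep, and let $P_1,\dots,P_m\subset W$ be the segments that $G$ absorbs on its right. The segments $P_1,\dots,P_{m-1}$ have total length more than $E$ and cover $W'=(\tau+2E,\tau+3E]$.

For $i<m$, let $P_i'$ be the right neighbour of $P_i$ at the time $P_i$ is absorbed. Then $P_i'\subset P_{i+1}$, so the $P_i'$ are disjoint. Since $|G|\ge E\ge|P_i|$, absorbing $P_i$ costs at least $(\Delta/6)\sqrt{|P_i|/2}-|z_{P_i}|$. The cut between $P_i$ and $P_i'$ costs at most $|z_{P_i}|+|z_{P_i'}|$. The algorithm takes a cheapest cut, so
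$$\Delta^2|P_i|\le360\,\big(z_{P_i}^2+z_{P_i'}^2\big)\qquad(i<m).\tag{8}$$
We will use the bound $\mathbb P(\chi^2_d\ge t)\le2^{d/2}e^{-t/4}$.

**Large jumps.** Summing (8) gives $\Delta^2E\le720\sum_{i\in W}\xi_i^2$. If $\Delta\ge100$, this has probability at most
$$2^{5E/2}e^{-\Delta^2E/2880}\le e^{-\Delta^2E/5760},$$
which proves the lemma in that case. From now on, $\Delta<100$.

**Long moves cover little ground.** Let $h\ge2$ be an integer with $E\ge200h$, and put $R=\lfloor5E/h\rfloor$. A family of disjoint intervals is determined by its sets of first and last elements. So there are at most $(2eh)^{2R}$ families of at most $R$ disjoint intervals in $W$. By a union bound, with probability at least $1-e^{-E/h}$, every such family has
$$\sum_J z_J^2\le160\,(E/h)\log h .$$
On this event, (8) shows that the $P_i$ with $i<m$ and $|P_i|>h$ have total length at most $115200\,E\log h/(h\Delta^2)$.

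Fix at least $E/(20h)$ disjoint $h$-blocks in each half of $W'$. Call a block *clean* if it meets none of these long $P_i$. Each long $P_i$ meets at most $3|P_i|/h$ blocks.

Consider any property of the noise on a block that has probability at least $\theta$, and suppose that
$$\Delta^2h\ge2\cdot10^7\,\theta^{-1}\log h.\tag{9}$$
Then fewer than $\theta E/(40h)$ blocks fail to be clean. By Chernoff's bound, at least $\theta E/(40h)$ blocks in a given half have the property, except with probability $e^{-\theta E/(160h)}$. We conclude the following.

> (∗) Under (9), outside an event of probability at most $2e^{-\theta E/(160h)}$, every creep has a clean block with the property in the given half of $W'$.

Cuts are never restored. So at every step up to the end of the creep, a segment meeting a clean block either has length at most $h$ or is $G$. The latter can happen only during the creep.

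**A quiet block caps the cost.** Fix $\kappa$ from Lemma 6 with $\alpha=1/2$. Call a block *quiet* if the conclusion of that lemma holds there with $m=4$ and $g=0$.

Suppose the right half of $W'$ contains a clean quiet $h$-block. Until $G$ meets this block, the segment containing its centre and the next segment both have length at most $h$. The cut between them costs at most $u_h$. Hence
$$\text{every step taken before }G\text{ meets this block costs at most }u_h.\tag{10}$$
This includes the steps before the creep begins. It remains to find a block in the left half that cannot be crossed at this cost.

**Small jumps.** Let $\theta=\min(\pi_0,1/2)$, with $\pi_0$ from Lemma 7, and set $h=\lceil6\cdot10^7\theta^{-1}\rho(\Delta)\rceil$. There is an absolute constant $\Delta_0>0$ such that, for $\Delta<\Delta_0$:

- Lemmas 6 and 7 apply at scale $h$;
- $2\Delta\le h^{-1/3}$;
- $\log h\le3\log(2+1/\Delta)$, so that (9) holds.

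Apply (∗) twice, to obtain a clean quiet block in the right half and a clean block with a barrier in the left half. The only segment longer than $h$ that can meet the latter block is $G$, and $|\bar y_G|\le2\Delta\le h^{-1/3}$.

An end of the barrier is removed no later than the step in which $G$ first enters the barrier. By (10), the first such removal costs at most $u_h$. This contradicts Lemma 7.

**Intermediate jumps.** Let $\Delta_0\le\Delta<100$. Choose an absolute constant $h$ large enough for Lemma 6 and for (9) with $\theta=1/2$. Then (∗) gives (10) with the constant $u=u_h$.

Call a block of any size a *wall* if every interval $P$ in it that contains its centre $x$ satisfies
$$\sum_{i\in P}\xi_i+\frac{\Delta_0}{6}|P|>u\sqrt{2|P|}.$$
For a two-sided infinite noise sequence, the strong law of large numbers shows that
$$\sup_{P\ni x}\Big(u\sqrt{2|P|}-\frac{\Delta_0}6|P|-\sum_{i\in P\setminus\{x\}}\xi_i\Big)$$
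is almost surely finite. It is also independent of $\xi_x$. So a block is a wall with probability at least some $\theta'>0$ that does not depend on its size.

Choose a constant $h'$ satisfying (9) with $\theta'$. By (∗), the left half contains a clean $h'$-block that is a wall. The segment $P_i$ containing its centre lies inside it. Absorbing this segment costs at least
$$\sqrt{|P_i|/2}\,\big(\bar\xi_{P_i}+\Delta/6\big)>u,$$
which contradicts (10).

In each of the last two cases, the block sizes are at most an absolute constant times $\rho(\Delta)$. The exceptional events therefore have total probability at most $4e^{-cE/\rho(\Delta)}$, for an absolute constant $c>0$. Taking $C_1$ large ensures $E\ge200h$ at each scale used and absorbs the factor $4$. ∎
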